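# AN ANTI-TURNPIKE THEOREM FOR REPRODUCTIVE PLANS WITH ONE-POINT CROSSOVER

Claude

*Autonomous unpublished manuscript*

In outline, a *reproductive plan with crossover* (the genetic algorithm without mutation, or haploid selection with recombination) involves three objects:

$\mathcal A=\{-1,1\}^n$, a set of strings, whose coordinates $z_1,\dots,z_n$ are the alleles at $n$ loci;

$\mu:\mathcal A\to(0,\infty)$, a ranking (payoff, fitness) that depends neither on time nor on the population;

$\mathcal P$, the set of distributions on $\mathcal A$, regarded as infinite populations.

In each generation the strings reproduce in proportion to rank. Each random pair then exchanges tails at a uniformly chosen point, with probability $\chi\in(0,1]$. An observer records the mean payoff and the frequencies $x=(x_1,\dots,x_d)$ of the allele $+1$ at $d$ of the loci. We ask which laws of motion this observer can encounter.

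To be precise, write $\mathsf E$ for the uniform average over $\mathcal A$, and represent a population by its density $P$, so that $\mathsf EP=1$. Let $f_{\le c}$ and $f_{>c}$ be the conditional averages of $f$ given the loci to the left and to the right of the cut $c$. With $r=\chi/(n-1)$, the plan is $P_{t+1}=G(P_t)$, where

$$G(P)=\frac{R(\mu P)}{(\mathsf E\mu P)^2},\qquad R(f)=(1-\chi)f\,\mathsf Ef+r\sum_{c=1}^{n-1}f_{\le c}f_{>c}. \tag{1}$$

Call a population *standard* if its loci are independent and the unobserved ones have frequency $1/2$. The uniform population is standard.

Let $s:[0,1]^d\to\mathbb R^d$ and $\psi:[0,1]^d\to\mathbb R$ be smooth. We say that $\mu$ *imitates* $(s,\psi)$ to accuracy $(k,\epsilon)$ if there are numbers $h,\kappa\in(0,\epsilon)$, functions $\tilde s,\tilde\psi$ within $\epsilon$ of $s,\psi$ in $C^k$, and a $C^k$ family of populations $\Gamma(x)$, $x\in[0,1]^d$, with observed frequencies $x$, such that:

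(i) $G(\Gamma(x))=\Gamma(\Phi(x))$, where $\Phi_j(x)=x_j+h\,x_j(1-x_j)\tilde s_j(x)$;

(ii) the mean payoff of $\Gamma(x)$ is $1+\kappa\tilde\psi(x)$;

(iii) if $P_0$ is sufficiently near a standard population or one of the $\Gamma(x)$, then $P_t-\Gamma(x(P_t))\to0$ exponentially, and

$$\sum_{t=0}^\infty\big|x(P_{t+1})-\Phi(x(P_t))\big|<\epsilon .$$

(A lost allele cannot return, so every smooth law for the observed frequencies contains the factor $x_j(1-x_j)$. The function $s$ represents an arbitrary scheme of frequency-dependent selection.)

This note shows that, on sufficiently long strings, *every* pair $(s,\psi)$ is imitated to any accuracy by a ranking arbitrarily close to a constant. This holds for one-point crossover at every positive rate. Thus, up to approximation and a change of the time and payoff scales, the permanence of lost alleles is the only restriction on what the observer sees. The payoff along the way can be prescribed independently of the motion.

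Without crossover the plan is a case of the one in Holland's turnpike theorem (Bull. Amer. Math. Soc. **75**, 1969), and from any positive initial population its total loss is finite. Holland made crossover central in *Adaptation in natural and artificial systems* (1975). It was long conjectured that a remnant of the turnpike survives crossover, namely that constant haploid selection generically fixes a single string (cf. Novak and Barton, Genetics, 2017; Pontz and Feldman, Theor. Popul. Biol., 2020). The recent preprint *Constant selection on haplotypes can maintain genetic diversity and lead to cycles and chaos* (arXiv:2612.27555) refutes this. It is the closest earlier work, and the existence of those three behaviors is not claimed here. What is new, to my knowledge, is the realization of all laws in all dimensions, over the whole range of frequencies, with prescribed payoff and from the standard initial populations.

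The result is an analogue of the anti-turnpike theorem of Boldrin and Montrucchio for optimal growth (J. Econ. Theory **40**, 1986) and of Smale's theorem on competing species (J. Math. Biol. **3**, 1976). Realizing vector fields on invariant manifolds is a familiar device, used for example by Poláčik for parabolic equations. So is the Walsh analysis of crossover, used by Vose and Wright.

(For fixed $n$, sufficiently weak selection gives nearly gradient motion; see Nagylaki, Hofbauer and Brunovský, J. Math. Biol. **38**, 1999. There is no conflict, because here $n$ is chosen after the strength of selection, so that neighboring loci are tightly linked.)

The construction first makes most loci into a stable polymorphic background. It then writes any polynomial in the observed frequencies into the correlations of this background. Finally it makes those correlations act on the observed loci.

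For a set $U$ of loci put $z_U=\prod_{i\in U}z_i$, and let $+$ denote symmetric difference of sets. For $f=\sum\hat f(U)z_U$ put $\|f\|=\sum|\hat f(U)|$. This norm is submultiplicative, dominates $\max|f|$, and is not increased by conditional averaging. "Even" and "odd" refer to the map $z\mapsto-z$. Through Lemma 3, constants in $O(\cdot)$ are absolute, while those in $O_n(\cdot)$ may depend on $n$.

If $q>0$, $\mathsf Eq=1$, $p=R(q)$ and $\mu=q/p$, then $G(p)=p$. Write populations as multiples of $pe^\theta$, with $\theta$ taken modulo constants. The plan becomes

$$T(\theta)=\log\big(R(qe^\theta)/p\big).$$

Let $M$ be its derivative at $0$. When $q=1$ we have $M=I-D$, where

$$Dz_U=\rho_Uz_U,\qquad \rho_U=r(\max U-\min U).$$

Let $n$ be large, let $L$ be the largest even integer not exceeding $n/3$, and put

$$v=n-L+1,\qquad A=\{1,\dots,L\},\qquad B=\{v,\dots,n\}.$$

Attach a set $V_i\subset B$ to each $i<v$, and a set $V_i\subset A$ to each $i\ge v$. Each $V_i$ has odd size and contains both ends and all even-numbered loci of its block. Let $\ell_i$ be the distance from $i$ to $V_i$, and define

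$$C_i=V_i+\{i\},\qquad F_i=C_i+A\quad(i<v),\qquad F_i=C_i+B\quad(i\ge v).$$

We require that

$$\text{every nonempty sum of at most ten of }A,B,C_1,\dots,C_n\text{ has more than two elements.}\tag{2}$$

A random choice of the $V_i$ achieves this for large $n$. Indeed, given the other sets, a sum involving $C_i$ is uniform over at least $2^{L/2-3}$ values, and there are only polynomially many sums and forbidden values.

The sets $W$ among $A,B,C_i,F_i$ have even size at least $n/8$. They also have a *gap property*: if two consecutive elements of $W$ are more than $2$ apart, then each of the two parts into which this gap divides $W$ has at least $n/8$ elements, except for the part $\{i\}$ of $C_i$. We take

$$q=1+\sum_Wg_Wz_W,$$

summed over these sets, and allow complex $g_W$ in the estimates.

LEMMA 1. *There is an absolute $\eta_0>0$ with the following property. Suppose that $\sum|g_W|\le\eta\le\eta_0$, that $\|\theta\|\le\eta$, and that $\theta$ has no terms of degree $0$ or $1$. Then, modulo constants,*

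$$\|T(\theta)-\theta+D\theta\|=O(\eta\|D\theta\|+\|\theta\|^2).$$

*The term $\|\theta\|^2$ can be omitted if $\theta$ is even.*

PROOF. Put $Q_c(q,\theta)=e^{-\theta}(qe^\theta)_{\le c}(qe^\theta)_{>c}/\mathsf E(qe^\theta)$. Then

$$\frac{e^{-\theta}R(qe^\theta)}{\mathsf E(qe^\theta)}=p+r\sum_c\big[Q_c(q,\theta)-q_{\le c}q_{>c}\big].\tag{3}$$

Let $\theta^c$ be the sum of the terms of $\theta$ split by $c$. Thus $r\sum\theta^c=D\theta$ and $r\sum\|\theta^c\|=\|D\theta\|$. The map $Q_c$ is analytic and bounded on a ball of absolute radius about $(1,0)$. At $(1,0)$ its derivative in the direction $\theta^c$ is $-\theta^c$. Cauchy's estimate gives

$$Q_c(q,\theta)=Q_c(q,\theta-\theta^c)-\theta^c+O(\eta\|\theta^c\|).$$

Since $e^{\theta-\theta^c}$ factors across the cut, $Q_c(q_{\le c}q_{>c},\theta-\theta^c)=q_{\le c}q_{>c}$. Moreover,

$$q-q_{\le c}q_{>c}=\sum_{W\text{ split by }c}g_Wz_W-\sum_{\max W\le c<\min W'}g_Wg_{W'}z_{W\cup W'}.\tag{4}$$

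Each term here has the form $gz_Sz_{S'}$, with nonempty parts $S,S'$ on opposite sides of $c$. Let $w(S)$ be the coefficient of $z_S$ in $\exp(\sum|\hat\theta(U)|z_U)$. The term changes each of the three averages in $Q_c(\cdot,\theta-\theta^c)$, and hence $Q_c$ itself, by $O(|g|(w(S)+w(S')))$.

By the gap property, a given $W$, or pair $W,W'$, produces a given nonsingleton part $S$ at no more than $8|S|$ cuts. Also

$$r\sum_S|S|w(S)\le re^{\|\theta\|}\sum_U|U|\,|\hat\theta(U)|=O(\|D\theta\|).$$

These parts therefore contribute $O(\eta\|D\theta\|)$ to (3). For a singleton part, the cuts have total weight at most $1$, and $w(S)\le\|\theta\|^2$. If $\theta$ is even, then $w(S)=0$ for singletons.

So (3) equals $p-D\theta$ up to the stated error. Divide by $p=1+O(\eta)$ and take logarithms. ▲

Replace $\theta$ by a multiple tending to zero. On functions without terms of degree $0$ or $1$ we obtain

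$$M-I=(K-I)D,\qquad\|K\|=O(\eta).\tag{5}$$

Decrease $\eta_0$ so that $\|K\|\le1/2$.

Since $q$ is even, $M$ preserves parity. Split the odd functions as $\mathcal O_1\oplus\mathcal O_3$, into terms of degree one and of degree at least three. Let $K_1,K_3$ be the corresponding components of $K$ on $\mathcal O_3$. Define $\Lambda$ to be the identity on $\mathcal O_1$ and $K_1(I-K_3)^{-1}$ on $\mathcal O_3$. Then $\Lambda$ is the projection onto $\mathcal O_1$ with kernel $(M-I)\mathcal O_3$. Its norm is at most $1$, and its norm on $\mathcal O_3$ is $O(\eta)$. It measures the effect that a correlation has on allele frequencies as it decays.

Call $1,2,L,v,n-1,n$ the *anchors*. The *major* coefficients are $g_A$, $g_B$, and $g_{C_i},g_{F_i}$ for anchors $i$. The others are *minor*. Put

$$Y_i=\frac{z_{V_i}}{\ell_ip}\sum_{i\le c<v}q_{\le c}\quad(i<v),\qquad Y_i=\frac{z_{V_i}}{\ell_ip}\sum_{L\le c<i}q_{>c}\quad(i\ge v).$$

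LEMMA 2. *Let $a>0$ be small and $n$ large. Suppose that $g_A=g_B=a$ and that all major coefficients lie in $[-a,a]$. Then*

$$\Lambda Y_i=(\omega_i\,a\,g_{F_i}+\omega_i'\,g_{C_i})z_i+(\text{terms of degree at least two in the minor coefficients}),$$

*where $\omega_i\in[0.4,3]$ and $\omega_i'=O(1)$ do not depend on the minor coefficients.*

PROOF. As a function of the $g_W$, $\Lambda Y_i$ is holomorphic and $O(1)$ on $\sum|g_W|<\eta_0$. Changing the signs of coordinates commutes with all our operations. Hence a monomial $\prod g_W^{k_W}$ can occur in the coefficient of $z_j$ only if

$$C_i+\sum_Wk_WW=\{i\}+\{j\}.\tag{6}$$

Suppose the monomial has at most one minor factor. Then the left side involves at most ten of the sets in (2). So $j=i$ and all these sets cancel. In particular, the monomial contains $g_{F_i}$ or $g_{C_i}$, and no minor coefficient of another locus.

Such monomials involve at most sixteen variables, so Cauchy's estimates apply with absolute constants. Those containing $g_{C_i}$ sum to $O(1)g_{C_i}$. By reflection we may assume $i<v$. Among the remaining monomials, the only one of degree less than three is $g_Ag_{F_i}$, and the others sum to $O(a^2)g_{F_i}$.

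To find the coefficient of $g_Ag_{F_i}$, take $q=1+az_A+bz_F$, and write

$$F=F_i,\qquad V=V_i,\qquad U=A+V,\qquad U'=A+\{i\}.$$

For any even $q$ and odd $\theta$, differentiation of (1) gives

$$p(M-I)\theta=r\sum_c\big[(q\theta)_{\le c}q_{>c}+q_{\le c}(q\theta)_{>c}-q_{\le c}q_{>c}\theta\big].\tag{7}$$

Let $\lambda(f)$ be the coefficient of $z_i$ in $\Lambda(f/p)$. Then $\lambda$ annihilates (7) whenever $\theta\in\mathcal O_3$.

For $\theta=z_U$, the terms of (7) that affect $\lambda$ to first order in $(a,b)$ are $-\rho_Uz_U+b\rho_Fz_i$. For $\theta=z_{U'}$ they are $-\rho_{U'}z_{U'}+a\rho_Az_i$. Thus, to first order,

$$\lambda(z_U)=b\rho_F/\rho_U,\qquad\lambda(z_{U'})=a\rho_A/\rho_{U'}.$$

For $\theta=z_V$ we have $q\theta=z_V+az_U+bz_{U'}$, and (7) is exactly

$$br(n-\max U')z_{U'}-\rho_V(z_V+az_U).$$

Now $\rho_V=\rho_A$, and $pY_i=(z_V+az_U)-afz_U$ with $f=\max(L-i,0)/(v-i)\le1/2$. The coefficient of $ab$ in $\lambda(pY_i)$ is therefore

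$$\frac{n-\max U'}{\max U'-\min U'}-f\,\frac{\rho_F}{\rho_U}.$$

For $i\le L$, the first term is $2+O(1/n)$ and the subtracted term lies in $[0,1/2]$. For $L<i<v$, the expression equals $(n-i)/(i-1)$. In both cases it lies in $[0.45,2.5]$ for large $n$. ▲

We can now choose the background. Fix a set $J$ of loci strictly between $L$ and $v$, which are to be left free. Choose $a$ small, then $n$ large, then $\delta>0$ small. Set

$$(\delta_i,\gamma_i)=\begin{cases}(a,a^{-1/2})&\text{for anchors},\\(\delta,0)&\text{for }i\in J,\\(\delta,\delta^2)&\text{otherwise}.\end{cases}$$

Take $g_A=g_B=a$ and $g_{C_i}=\gamma_i/\ell_i$. Take $g_{F_i}=-\delta_i$ for $i\notin J$. The coefficients $g_{F_j}$ for $j\in J$ remain variable, with modulus at most $\delta$.

When these last coefficients vanish, write $q^\circ,p^\circ,\mu^\circ$ for $q,p,\mu$. These functions do not involve the loci in $J$, and $\mu^\circ=1+O(a)$.

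LEMMA 3. *With these choices the following hold, and the thresholds for $a$ and $n$ do not depend on $J$ or $\chi$.*

(a) *For the ranking $\mu^\circ$, the uniform population converges to $p^\circ$.*

(b) *The powers of $M$ converge to a projection $M^\infty$ onto the span of the $z_j$, $j\in J$.*

(c) *For $i,j\in J$, differentiate the coefficient of $z_j$ in $M^\infty Y_i$ with respect to $g_{F_j}$ at $q^\circ$. The resulting matrix is invertible.*

PROOF. Anchors have $\ell_i\ge n/3$. We may therefore assume that $g_{C_i}\le a^2\delta_i$ for all $i$ and that $\sum|g_W|\le10a$.

For even $\theta$ of norm $O(a)$, Lemma 1 gives, modulo constants,

$$\|T(\theta)\|\le\|\theta\|-\tfrac12\|D\theta\|\le(1-r/2)\|\theta\|.$$

Starting from $\theta=-\log p^\circ$ proves (a). The same estimate shows that $M^t\to0$ on even functions.

By (7), $(M-I)z_i$ is the sum of $rg_Wz_{W+\{i\}}q_{\le c}/p$ over the pairs $(W,c)$ with $W\cap[1,c]=\{i\}$, together with the mirror-image terms. The cuts separating $i$ from $V_i$ in $C_i$ contribute $r\gamma_iY_i$.

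Other terms occur only when $i$ is an anchor, and then at no more than two cuts for each $W$. Their sum has norm $O(ra)$. Its image under $\Lambda$ has norm $O(ra^2)$, because $z_{W+\{i\}}\in\mathcal O_3$. The components of this image other than $z_i$ are $O_n(r\delta^2)$, by the sign-change argument used for (6).

On $\mathcal O_1$ introduce the norm $|y|_*=\sum|y_i|/(a\delta_i)$. Lemma 2 and the preceding estimates give

$$\|(M-I)z_i\|\le2r\gamma_i,$$

$$\big|\Lambda(M-I)z_i+r\gamma_i\omega_ia\delta_i\,z_i\big|_*\le r\gamma_i\big(O(a^{1/2})+O_n(\delta/a)\big)\le0.05\,r\gamma_i.$$

Write an odd function as $\theta=y+\xi\in\mathcal O_1\oplus\mathcal O_3$, and put $\zeta=\Lambda\theta$. Then $y=\zeta-\Lambda\xi$, and

$$\sum_i\gamma_i|(\Lambda\xi)_i|=O(a^{1/2})\|\xi\|.$$

Let $\zeta',\xi'$ be the corresponding quantities for $M\theta$. We have $\zeta'=\zeta+\Lambda(M-I)y$, and $\xi'$ is $\xi+(K_3-I)D\xi$ plus the $\mathcal O_3$ part of $(M-I)y$. Since $\|D\xi\|\ge2r\|\xi\|$,

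$$|\zeta'|_*\le|\zeta|_*-0.35\,r\sum\gamma_i|\zeta_i|+O(ra^{1/2})\|\xi\|,$$

$$\|\xi'\|\le(1-r)\|\xi\|+2r\sum\gamma_i|\zeta_i|+O(ra^{1/2})\|\xi\|.$$

So $M$ strictly decreases the norm $|\zeta|_*+\|\xi\|/10$, except on the span of the $z_j$, $j\in J$, which it fixes. Hence the eigenvalue $1$ is semisimple and all other eigenvalues have modulus less than $1$. This proves (b).

The loci in $J$ carry the largest weight in $|\cdot|_*$. Therefore $\|M^\infty y\|\le\|y\|$ on $\mathcal O_1$. For $i\in J$, Lemma 2 now gives

$$M^\infty Y_i=M^\infty\Lambda Y_i=\omega_ia\,g_{F_i}z_i+O_n(\delta^2).$$

This holds for all complex $|g_{F_j}|\le\delta$, and $M^\infty$ is a bounded limit of holomorphic functions. By Cauchy's estimate, the matrix in (c) is $\operatorname{diag}(\omega_ia)+O_n(\delta)$. ▲

From now on $a,n,\delta$ are fixed, and implied constants may depend on all fixed data.

Let $J$ consist of the $d$ observed loci followed by $N$ successive layers. Each layer contains two *copies* of each observed locus, so $|J|=d(2N+1)$. There is room for $J$ if $n\ge3d(2N+1)$. For $m\in\mathbb R^J$ put

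$$\pi_m=\prod_{j\in J}(1+m_jz_j).$$

Write $u=2x-1$ for the observed coordinates of $m$. If $l$ is a copy of $j$, put $e_l=m_l-u_j/4$.

We allow signed densities, to which (1) still applies. Put

$$q_\alpha=q^\circ+\alpha\sum_{j\in J}z_{F_j},\qquad p_\alpha=R(q_\alpha).$$

Let $\mathcal H$ be the span of the functions $H_V=r(1+az_A)z_V$, where $V$ is $B$ or one of the $V_j$, $j\in J$. The next lemma writes polynomials into the background.

LEMMA 4. *Let $\Psi:\mathbb R^J\to\mathcal H$ be the sum of an affine function of $m$ and a polynomial in $u$ of degree at most $N$. For small $\alpha$ and $\Psi$ there are positive $q,p$, depending smoothly on $(\alpha,\Psi)$ and equal to $q_\alpha,p_\alpha$ when $\Psi=0$, such that for $\mu=q/p$*

$$\mathsf E(p\pi_m)=\mathsf E(\mu p\pi_m)=1,\qquad\mathsf E(z_jp\pi_m)=m_j\quad(j\in J),$$

*and, whenever $e=0$,*

$$G(p\pi_m)=p\pi_m+\pi_m\Psi(m).\tag{8}$$

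*If $\Psi$ is affine, (8) holds for every $m$.*

PROOF. Take

$$q=q_\alpha+\sum_V\varphi_Vz_V,\qquad p=R(q)-\Psi(0),$$

where the $\varphi_V$ are functions of the loci in $J$, still to be chosen. No nonconstant term of $q$ or $p$ is supported inside $J$. This gives the three averages.

Let $\mathsf E_m$ denote averaging with respect to the product density $\pi_m$. Every nonconstant term of $q$ ends outside $J$, and every term except those of the $\varphi_Vz_V$ also begins outside $J$. Each $V$ begins at $v$, and $q_{\le c}=1+az_A$ for $L\le c<v$. Substitution in (1) therefore gives

$$R(q\pi_m)=\pi_m\Big[R(q)+\sum_VS_v(\varphi_V)H_V\Big],\qquad S_l(\varphi)=\sum_{c<l}(\mathsf E_m-\mathsf E_0)(\varphi\mid z_{c+1},\dots,z_n).$$

By linearity it suffices to obtain each required nonconstant monomial as $S_v(\varphi)$.

Suppose that $\varphi$ involves only loci before $l$, and that $S_l(\varphi)=0$. Then for $l^*>l$,

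$$S_{l^*}(\varphi z_l)=(l^*-l)\,m_l\,\mathsf E_m\varphi.\tag{9}$$

Taking $\varphi=1$ produces $m_l$ for every $m$. This settles the affine case.

Now restrict to $e=0$. We claim that, for every monomial in $u/4$ of degree $i$ and every position $l^*$ beyond layer $i$, there is a function $\varphi$ of the first $i$ layers such that $\mathsf E_m\varphi$ is that monomial and $S_{l^*}(\varphi)=0$.

For $i=0$ take $\varphi=1$. To append a factor $u_j/4$, let $l,l'$ be the copies of $j$ in the next layer. Let $\varphi,\varphi'$ be the functions already constructed for the positions $l,l'$. Use $b\varphi z_l+b'\varphi'z_{l'}$, where

$$b+b'=1,\qquad b(l^*-l)+b'(l^*-l')=0.$$

The claim follows from (9). One more application of (9), with $l^*=v$, yields any monomial of degree between $1$ and $N$. ▲

In particular, when $\Psi=0$ all the $p_\alpha\pi_m$ are fixed by $G$. We next show that they form an attracting manifold.

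Call $f$ a *background function* if it does not involve the loci in $J$. Define an invertible linear map by

$$\tau_m(fz_S)=fz_S\prod_{j\in J\setminus S}(1+m_jz_j)\qquad(f\text{ a background function},\ S\subset J).$$

It acts on each locus separately and preserves averages, so it commutes with $R$. At $\alpha=0$ it also commutes with multiplication by $\mu^\circ$, and hence with $G$. The derivative $G'$ at $p^\circ\pi_m$ is therefore conjugate to $M$.

By Lemma 3(b) and continuity, the eigenvalues of $G'$ normal to the manifold $\{p_\alpha\pi_m\}$ have modulus less than $1$, for small $\alpha$ and all $m$ near the box $[-2,2]^J$. Each $f$ of mean zero thus has a unique decomposition

$$f=\partial_m(p_\alpha\pi_m)\cdot X+(I-G')\xi,\qquad \mathsf E\xi=\mathsf E(z_j\xi)=0\quad(j\in J).\tag{10}$$

Write $\Pi f=X\in\mathbb R^J$ and $\Sigma f=\mathsf E(\mu\xi)$. These are the drift and the change in payoff caused by a steady input $f$. Let $\mathbf 1_j$ denote the unit vectors of $\mathbb R^J$.

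LEMMA 5. *There are $H_0\in\mathcal H$ and $H_j\in\mathcal H$, $j\in J$, such that*

$$\Pi(\pi_mH_j)=\alpha(1-m_j^2)\mathbf 1_j+O(\alpha^2),\qquad\Sigma(\pi_mH_j)=O(\alpha),$$

$$\Pi(\pi_mH_0)=O(\alpha^2),\qquad\Sigma(\pi_mH_0)=1+O(\alpha).$$

*The estimates hold on $[-2,2]^J$ with any fixed number of derivatives.*

PROOF. All the quantities are smooth in $(\alpha,m)$. At $\alpha=0$, $m=0$, the background functions of mean zero form a $G'$-invariant space on which $I-G'$ is invertible. So for $H\in\mathcal H$ we can write $H=(I-G')(p^\circ\theta)$, where $\theta$ is a background function and $\mathsf E(p^\circ\theta)=0$. Applying $\tau_m$ shows that, at $\alpha=0$,

$$\Pi(\pi_mH)=0,\qquad\Sigma(\pi_mH)=\mathsf E\big((q^\circ-p^\circ)\theta\big).$$

The last quantity vanishes by parity when $H=H_{V_j}$. When $H=H_B$, equation (5) gives $D\theta=r(z_B+O(a))$. By (4), the coefficient of $z_U$ in $q^\circ-p^\circ$ is $\rho_U(g_U+O(a^2))$, with $g_U=0$ for sets outside our family. Both constants are absolute. Hence at $\alpha=0$ we have $\Sigma(\pi_mH_B)=r(a+O(a^2))\ne0$. We take $H_0$ to be the multiple of $H_B$ for which this value is $1$.

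To compute the first-order term of $\Pi$, consider

$$\Theta=\frac{d}{d\sigma}\Big|_{\sigma=0}\Big[\frac{f_\sigma}{\mathsf Ef_\sigma}-G(f_\sigma)\Big],\qquad f_\sigma=p_\alpha\pi_m(1+\sigma\theta).$$

For every $\alpha$, $\Theta$ lies in the range of $I-G'$. At $\alpha=0$ it equals $\pi_mH$. Therefore

$$\Pi(\pi_mH)=-\alpha\,(\Pi\,\partial_\alpha\Theta)|_{\alpha=0}+O(\alpha^2).$$

Now $z_j\pi_m=\tau_m(m_j+(1-m_j^2)z_j)$. Put

$$\tilde q=q^\circ+\alpha\sum_{j\in J}\big(m_j+(1-m_j^2)z_j\big)z_{A+V_j}.$$

Each $A+V_j$ contains both $1$ and $n$, so $R$ simply multiplies the added terms by $1-\chi$. For background functions $f$ it follows that

$$q_\alpha\pi_mf=\tau_m(\tilde qf),\qquad p_\alpha\pi_mf=\tau_m(R(\tilde q)f).$$

Thus $\Theta$ is the image under $\tau_m$ of the same expression formed with $\tilde q$ in place of $q_\alpha$ and $1$ in place of $\pi_m$. At $\alpha=0$, the map $\Pi\tau_m$ equals $\Pi$ at $m=0$. The terms $\alpha m_jz_{A+V_j}$ contribute only background functions of mean zero to the derivative, and these are annihilated. Consequently

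$$\Pi(\pi_mH)=\alpha\sum_j(1-m_j^2)X_j(H)+O(\alpha^2),$$

where $X_j(H)$ is the derivative of $\Pi H$, at $m=0$ and $q=q^\circ$, with respect to $g_{F_j}$.

Changing the signs of the other loci in $J$ shows that $X_j(H)$ is a multiple of $\mathbf 1_j$. At $m=0$, $\Pi H$ is the coefficient vector of $M^\infty(H/p)$. It vanishes for the even function $H_B$. For $i\in J$ we have $H_{V_i}/p=rY_i$. By Lemma 3(c), suitable linear combinations of the $H_{V_i}$ serve as the $H_j$. ▲

We also need the persistence theorem for attracting manifolds (Fenichel, Indiana Univ. Math. J. **21**, 1971; for maps that need not be invertible, Nipp and Stoffer, *Invariant manifolds in discrete and continuous dynamical systems*, 2013). We use it in the following form.

*Let $f_\lambda(w,y)$ be a sufficiently smooth family of maps in finite dimensions. Suppose that $f_0$ fixes every point of a smooth graph $y=y_0(w)$ over a neighborhood of a closed box, and that the normal eigenvalues there have modulus less than $1$. Then for small $\lambda$ the graph continues to a locally invariant graph $y=y_\lambda(w)$, jointly differentiable in $(w,\lambda)$ to any prescribed finite order. On a fixed tube over the box, $f_\lambda$ contracts $y-y_\lambda(w)$ by a fixed factor less than $1$, in a suitable norm depending continuously on $w$.*

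In particular, fixed points in the tube lie on the graph.

THEOREM. *Let $\chi\in(0,1]$, $d,k\ge1$ and $\epsilon>0$, and let $s$ and $\psi$ be smooth on $[0,1]^d$. For every sufficiently large $n$ there are $d$ loci and a positive ranking $\mu$, with $\max|\mu-1|<\epsilon$, such that under the plan (1) $\mu$ imitates $(s,\psi)$ to accuracy $(k,\epsilon)$.*

*If $s$ and $\psi$ are polynomials of degree at most $N$, where $N\ge1$, it suffices that*

$$n\ge\max\{n_0(\epsilon),\,3d(2N+1)\},$$

*where $n_0$ depends only on $\epsilon$.*

PROOF. By approximation in $C^k$ we may assume that $s$ and $\psi$ are polynomials of degree at most $N$. We regard them as functions of $u$. Choose the background so that $\max|\mu^\circ-1|<\epsilon/2$, and apply Lemma 4 with

$$\Psi=-\beta\sum_{l\text{ a copy}}e_lH_l+\kappa\Big(\sum_{j\text{ observed}}s_jH_j+\psi H_0\Big).$$

Below, error terms are understood with as many derivatives in $m$ as are needed.

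Apply the persistence theorem to the fixed points $p^\circ\pi_m$, $m\in[-2,2]^J$. The parameters are $\lambda=(\alpha,\beta,\kappa)$, and the base coordinates are $m_j=\mathsf E(z_jP)$. We obtain an attracting graph $\Gamma_\lambda(m)$, on which $G$ acts as a map $m\mapsto f_\lambda(m)$. Let $\bar\mu_\lambda(m)$ be the mean payoff on this graph. When $\beta=\kappa=0$, the graph is $p_\alpha\pi_m$, the map $f_\lambda$ is the identity, and $\bar\mu_\lambda=1$.

Write $\Gamma_\lambda=p\pi_m+\xi$, and differentiate $G\circ\Gamma_\lambda=\Gamma_\lambda\circ f_\lambda$ at $\beta=\kappa=0$. By (8) and (10),

$$\partial f_\lambda=\Pi(\pi_m\,\partial\Psi),\qquad\partial\bar\mu_\lambda=\Sigma(\pi_m\,\partial\Psi).$$

This holds everywhere for $\partial=\partial_\beta$, and on $e=0$ for $\partial=\partial_\kappa$.

Now set $\beta=\alpha^2$. When $\kappa=0$, the densities $p\pi_m$ with $e=0$ are exactly fixed and have mean payoff $1$. So $f_\lambda(m)-m$ and $\bar\mu_\lambda-1$ vanish on $e=0$. Let $\Delta$ denote the increment under $f_\lambda$. Lemma 5 and Taylor's formula give, at $\kappa=0$,

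$$\Delta e_l=-\alpha^3(1-m_l^2)e_l+O(\alpha^4)e,\qquad\Delta u=O(\alpha^4)e,\qquad\bar\mu_\lambda=1+O(\alpha^3)e.\tag{11}$$

At $\kappa=0$ and $e=0$ they also give

$$\partial_\kappa\Delta u_j=\alpha(1-u_j^2)s_j+O(\alpha^2),\qquad\partial_\kappa\Delta e=O(\alpha),\qquad\partial_\kappa\bar\mu_\lambda=\psi+O(\alpha).\tag{12}$$

On the set $e=0$, $u\in[-3/2,3/2]^d$, the copies satisfy $|m_l|\le3/8$. By (11), for small $\alpha>0$ and $\kappa=0$, this set consists of fixed points of $f_\lambda$ whose normal eigenvalues have modulus less than $1$.

Apply the persistence theorem again, now to $f_\lambda$, with $\alpha$ fixed and $\kappa$ as parameter. We get an attracting graph

$$e=\kappa e^{(1)}(u)+O_\alpha(\kappa^2).$$

Differentiating its invariance equation and using (11) and (12) gives $e^{(1)}=O(\alpha^{-2})$. On this graph, therefore,

$$\Delta u_j=\alpha\kappa\big[(1-u_j^2)s_j+O(\alpha)+O_\alpha(\kappa)\big],\qquad\bar\mu_\lambda=1+\kappa\big[\psi+O(\alpha)+O_\alpha(\kappa)\big].\tag{13}$$

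Let $\Gamma(x)$ be the composite of the two graphs, and put $h=2\alpha\kappa$. We choose $\alpha$ small first and $\kappa$ afterwards.

We next prove (iii). A standard population is a density $\pi_m$ whose copy coordinates are zero, so $\max_l|e_l|\le1/4$. At $\lambda=0$ its trajectory is $\pi_mG^t(1)$. By Lemma 3(a) this converges to $p^\circ\pi_m$, uniformly over standard populations, and $m$ stays constant.

Given a small $\sigma>0$, choose $t_1$ so that the distance to the limit is less than $\sigma$ at time $t_1$. Take $\kappa=0$ and $\alpha$ small. By continuity, $m$ has total variation $O(\sigma)$ up to time $t_1$, and the trajectory is then within $O(\sigma)$ of $\Gamma_\lambda$. True populations always have $m\in[-1,1]^J$, so the contraction in the tube applies from then on. Hence

$$m_{t+1}=f_\lambda(m_t)+O(\sigma\nu^{t-t_1})\qquad(t\ge t_1),$$

with $\nu<1$ independent of $\alpha$.

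Write $|e|=\max_l|e_l|$. While $|e_t|\le1/2$, the copies satisfy $|m_l|\le3/4$, and (11) gives

$$|e_{t+1}|\le(1-\alpha^3/3)|e_t|+O(\sigma\nu^{t-t_1}).$$

Thus $|e_t|$ stays below $1/2$ and tends to zero uniformly, and $\sum_{t\ge t_1}|e_t|=O(\alpha^{-3})$. By (11) again, the total variation of $u_t$ is $O(\alpha+\sigma)$. Fix $\sigma$ and $\alpha$ so that it is less than $\epsilon/2$.

At a sufficiently late time $t_2$, these trajectories are as close as we please to both graphs. For small $\kappa>0$, and for starting points near the standard ones, the same remains true by continuity. The terms of the sum in (iii) before $t_2$ then still total less than $\epsilon/2$.

After $t_2$, the distance to the first graph decays geometrically. The distance to the second is contracted, up to an error proportional to the first. Both distances therefore decay exponentially, with constants independent of $\kappa$. Each remaining term in (iii) is bounded by a constant times their sum. So these terms total less than $\epsilon/2$ if $t_2$ is large and $\kappa$ is small. The same contraction handles populations that start near $\Gamma$. This proves (iii).

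We must also check that $\Gamma(x)$ is a true population. For each $t$, consider the map taking the observed frequencies of a standard population to those at time $t$. It is continuous and carries each face of $[0,1]^d$ into itself. By the Poincaré–Miranda theorem it is onto. The convergence just proved is uniform, so every $\Gamma(x)$ is a limit of true populations and belongs to $\mathcal P$.

It follows that $\Phi_j(x)-x_j$ vanishes when $x_j$ is $0$ or $1$. Dividing by $x_j(1-x_j)$ costs one derivative, and (13) then gives (i) and (ii). Finally, $\max|\mu-1|<\epsilon$ when the parameters are small. ▲

Some choices show the range of the theorem. With $d=1$, $s=-1$ and $\psi=x$, the mean payoff falls in every generation along an attracting invariant curve, except at its endpoints. With $s=1/2-x$, the uniform population converges to a stable polymorphism, and along the curve each observed allele increases when rare. In general, the $\lfloor1/h\rfloor$-th iterate of $\Phi$ approximates in $C^k$ the time-one map of any prescribed smooth flow tangent to the faces of the cube. It therefore inherits every property of that map which persists under small $C^k$ perturbations.

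The theorem concerns infinite populations. Its rankings involve interactions among many loci, and no lower bound on the speed $h$ is asserted. The proof relies on the linear order of the loci and does not cover uniform crossover.
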